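\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\JM}{\mathcal{J}}
\newcommand{\OM}{\mathcal{O}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{Kernel $k$-Means Clustering with Nystr\"om Approximation:\\
Relative-Error Bounds without Subspace Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel $k$-means clustering becomes practical on large data sets when the kernel matrix is replaced by a rank-$s$ Nystr\"om approximation. Wang, Gittens, and Mahoney proved that, for five standard sketching methods, this replacement multiplies the approximation ratio of any $k$-means algorithm by at most $1+\epsilon+k/s$. Their proof passes through eleven lemmas and imports a subspace embedding theorem for each method.

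This work gives a short, self-contained proof of the same theorem, for all five methods and with sketch sizes of the same order. The sketch enters only through one least-squares residual, and it is enough to bound the mean of that residual. For the sampling methods, the mean obeys a scalar recursion, which takes the place of matrix concentration. The only matrix inequality quoted is Ky Fan's maximum principle.
\end{abstract}

\noindent\textbf{Keywords:} kernel $k$-means, Nystr\"om approximation, column sampling, sketching

\section{Introduction}

Kernel $k$-means clustering \citep{ssm} finds clusters of non-convex shape by grouping the data after a non-linear feature map has been applied. Let the feature vectors $\phi_1,\dots,\phi_n$ be the rows of $\Phi$. The goal is a partition $\JM=\{\JM_1,\dots,\JM_k\}$ of $\{1,\dots,n\}$ with small cost
\begin{equation}\label{eq:cost}
f(\JM;\Phi)=\frac1n\sum_{i=1}^k\sum_{j\in\JM_i}
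\Big\|\phi_j-\frac1{|\JM_i|}\sum_{l\in\JM_i}\phi_l\Big\|_2^2 .
\end{equation}
The cost depends only on the kernel matrix $K=\Phi\Phi^T$, but this matrix has $n^2$ entries. The Nystr\"om method \citep{ws} approximates $K$ from a sketch with $c\ll n$ columns. Truncating the approximation to rank $s$ leaves $s$ features per point, and these can be passed to any linear $k$-means algorithm.

\citet{wgm} showed that this procedure loses a factor of at most $1+\epsilon+k/s$. Their analysis follows the usual pattern of randomized linear algebra. A deterministic bound expresses the error through the pseudoinverse of a random matrix. A subspace embedding theorem controls the pseudoinverse, and an approximate matrix multiplication bound controls the remaining factor. The embedding theorem is the deepest ingredient: for column sampling it is usually derived from the matrix Chernoff inequality.

We show that this ingredient can be dropped. We replace the top $s$ eigenvalues of $K$ by a common value and rescale the others. We then measure the squared distance $\Delta$ from the top eigenvectors to the sketch of the square root of this flattened matrix. The whole theorem follows from $\Delta\le 1/2$. Before any column is sampled, $\Delta$ equals $s$, whatever the spectrum of $K$ may be. A variance calculation shows how much each sampled column lowers it.

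\subsection{Contributions}

We reprove the main theorem of \citet[Theorem~2]{wgm}, and along the way the trace norm bound of their Theorem~1. The proof covers uniform sampling, leverage score sampling, Gaussian projection, the subsampled randomized Hadamard transform (SRHT), and CountSketch. All sketch sizes are explicit, and no sketching result is used as a black box.

The simplification comes from two steps that, to our knowledge, are new. Lemma~\ref{lem:structural} reduces the rank-restricted Nystr\"om bound to the single condition $\Delta\le1/2$. Lemma~\ref{lem:sampling} bounds the mean of $\Delta$ for the three sampling-based sketches at once. One recursion produces both the $s\log s$ term and the $s/\epsilon$ term of the sketch size.

\subsection{Relation to Prior Work}\label{sec:prior}

\citet{tyuc} proved the trace norm bound for Gaussian and random orthonormal sketches, independently of \citet{wgm}. Like both papers, we use the projector form of the Nystr\"om approximation due to \citet{gittens}. The last step in the proof of Lemma~\ref{lem:structural} is a form of an inequality of \citet[Theorem~3.5]{gu}, which \citet{tyuc} also use. We obtain it directly from Ky Fan's principle. Equalizing the top eigenvalues is a device of \citet{wc} and \citet{ew}, who send the common value to infinity in the analysis of rotation-invariant sketches. We keep it finite, so that our recursion has a bounded starting point.

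Lemma~\ref{lem:sampling} borrows from the analysis of adaptive sampling. Unbiased estimators built from sampled columns go back to \citet{fkv}, and \citet{drvw} apply them to successive residuals. Similar corrections drive the randomized Kaczmarz method \citep{sv} and the golfing scheme \citep{gross}. The closest precedent is the analysis of randomly pivoted Cholesky by \citet{cetw}, where a recursion of the same form as ours gives a sample size with a spectrum-dependent logarithm. See \citet{epperly} for a sharper analysis of that algorithm. Randomly pivoted Cholesky updates its sampling probabilities after each column, whereas the probabilities here are fixed in advance.

The passage from low-rank approximation to clustering is due to \citet{cemmp} and is usually phrased in terms of projection-cost preservation; \citet{mm20} give a simplified account of that theory. Appendix~\ref{app:kmeans} condenses the argument of \citet{cemmp} and \citet[Appendix~D]{wgm}, and we claim no new idea there. The three calculations specific to individual sketches are also known, and we include them for completeness. They concern Gaussian projection \citep{hmt}, CountSketch \citep{cw,nn}, and the leverage scores after a randomized Hadamard transform \citep{ac,tropp}. For the last we use Gaussian linearization, as in \citet{hkz}.

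Other guarantees for Nystr\"om-based kernel $k$-means treat ridge leverage score sampling \citep{mm17} or statistical risk \citep{cr}. Subspace embeddings have also been weakened to one-sided subspace injections \citep{cemt}, but these alone do not give the same relative-error guarantees \citep{tw}.

\subsection{Paper Organization}

Section~\ref{sec:notation} fixes notation and defines the sketches. Section~\ref{sec:main} states the two theorems, Section~\ref{sec:compare} compares our proof with the earlier ones, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:nystrom} and~\ref{app:kmeans} contain the complete proofs.

\section{Notation}\label{sec:notation}

There are $n$ points and $k$ clusters. The target rank is $s$ and the sketch size is $c$. As in \citet{wgm}, we assume $k\le s\le n$ and $\epsilon\in(0,1)$.

\paragraph{Matrices.}
The orthogonal projector onto $\range(A)$ is $\Pi_A$, and the pseudoinverse of $A$ is $A^\dagger$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $A\preceq A'$ when $A'-A$ is symmetric positive semidefinite (SPSD). If $A$ and $A'$ are SPSD, then $\|A\|_*=\tr A$ and $\tr(AA')\ge0$.

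\paragraph{Eigenvalues.}
For SPSD $A$, let $A_r$ be an eigenvalue decomposition of $A$ truncated to its $r$ largest eigenvalues, with ties broken arbitrarily. Ky Fan's maximum principle \citep{fan} states that
\begin{equation}\label{eq:fan}
\tr(\Pi A)\le\tr A_r\qquad\text{for every orthogonal projector $\Pi$ of rank at most $r$.}
\end{equation}
The eigenvalues of $K$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>n$. We set
\[
\tau_r=\sum_{i>r}\lambda_i=\|K-K_r\|_* .
\]

\paragraph{Leverage scores and coherence.}
The columns of $V\in\RB^{n\times s}$ are the orthonormal eigenvectors retained in $K_s$. The leverage score $l_i$ is the squared norm of row $i$ of $V$, and the coherence is $\mu=\frac ns\max_i l_i$.

\paragraph{Matrix sketching.}
The sketching matrix $P\in\RB^{n\times c}$ is drawn in one of the following ways. Only $\range(P)$ will matter, so we omit the customary rescaling of the columns.
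\begin{itemize}
\item \emph{Uniform and leverage score sampling.} The columns are independent. Each equals the $i$-th standard basis vector with probability $p_i=1/n$ or $p_i=l_i/s$, respectively.
\item \emph{Gaussian projection.} The entries are independent standard normal variables.
\item \emph{SRHT.} The columns are sampled uniformly, with or without replacement, from the columns of $DH$. Here $D$ is diagonal with independent random signs, and $H$ is the orthogonal Hadamard matrix, with entries $\pm n^{-1/2}$. As usual, $K$ is first padded with zeros so that $n$ is a power of two.
\item \emph{CountSketch.} Row $i$ has one non-zero entry, a sign $\sigma_i$ in column $h(i)$. All signs and positions are independent and uniform.
\end{itemize}

\section{Main Results: Nystr\"om Approximation and Kernel $k$-Means}\label{sec:main}

We first state the matrix approximation bound and then the clustering guarantee that follows from it. Apart from the explicit constants and the small gain noted in Remark~\ref{rmk:ratio}, both statements are due to \citet{wgm}.

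\subsection{The Rank-Restricted Nystr\"om Method}

Let $C=KP$ and $W=P^TKP$. The Nystr\"om approximation of $K$ is $N=CW^\dagger C^T$, and its rank-restricted version is $N_s$. The following theorem is proved in Appendix~\ref{app:nystrom}.

\begin{theorem}[Rank-Restricted Nystr\"om Approximation]\label{thm:nystrom}
Let $K\in\RB^{n\times n}$ be SPSD, and let $P$ be one of the five sketches, with $c$ at least the value in Table~\ref{tab:sketch}. Then $N_s\preceq K$, and with probability at least $0.9$,
\[
\|K-N_s\|_*\le(1+\epsilon)\,\|K-K_s\|_* .
\]
\end{theorem}

\begin{table}[ht]
\centering
\caption{Sufficient sketch sizes. The orders are those in Table~2 of \citet{wgm}.}
\label{tab:sketch}
\medskip
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
\textbf{sketching} & \textbf{sufficient $c$} & \textbf{order}\\
\hline
uniform sampling & $\mu s\,(40/\epsilon+\ln(40s))$ & $\OM(\mu s/\epsilon+\mu s\log s)$\\
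leverage sampling & $s\,(40/\epsilon+\ln(40s))$ & $\OM(s/\epsilon+s\log s)$\\
Gaussian projection & $40s/\epsilon+s+1$ & $\OM(s/\epsilon)$\\
SRHT & $(2s+4\ln(20n))\,(40/\epsilon+\ln(40s))$ & $\OM((s+\log n)(1/\epsilon+\log s))$\\
CountSketch & $80s\,(1/\epsilon+s)$ & $\OM(s/\epsilon+s^2)$\\
\hline
\end{tabular}
\end{table}

\subsection{Approximate Kernel $k$-Means}

For $\gamma\ge1$, a linear $k$-means algorithm is \emph{$\gamma$-approximate} if, given any matrix $B$ with $n$ rows, it returns a $k$-partition $\tilde\JM$ with $f(\tilde\JM;B)\le\gamma\min_\JM f(\JM;B)$. The main theorem is proved in Appendix~\ref{app:kmeans}.

\begin{theorem}[Kernel $k$-Means with Nystr\"om Features]\label{thm:kmeans}
Let $K=\Phi\Phi^T$, and let $P$ be as in Theorem~\ref{thm:nystrom}. Take any $B\in\RB^{n\times s}$ with $BB^T=N_s$, and let $\tilde\JM$ be the partition that a $\gamma$-approximate algorithm returns on $B$. With probability at least $0.9$,
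\[
f(\tilde\JM;\Phi)\le\Big(\gamma+\epsilon+\frac ks\Big)\min_\JM f(\JM;\Phi).
\]
\end{theorem}

\begin{rmk}\label{rmk:ratio}
Since $\gamma\ge1$, this ratio is at most the ratio $\gamma(1+\epsilon+k/s)$ stated by \citet{wgm}. The gain comes from bookkeeping and could also be extracted from their proof.
\end{rmk}

\section{Comparison to Earlier Proofs}\label{sec:compare}

The shortest earlier route to Theorem~\ref{thm:kmeans} that we know combines the works of Section~\ref{sec:prior}. It has four parts.
\begin{itemize}
\item \emph{A structural bound} for the truncated approximation in terms of $(V^TP)^\dagger$ \citep{hmt,bdm,gu}. We replace it by Lemma~\ref{lem:structural}, which has no rank hypothesis and does not invert $V^TP$. The unknown error appears on both sides of a triangle inequality and is absorbed.
\item \emph{A lower bound on the least singular value of $V^TP$.} For sampling and the SRHT, this is where matrix concentration is used \citep{tropp}. We need no such theorem.
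\item \emph{A variance bound} for approximate matrix multiplication. We keep this calculation. For the sampling-based sketches we apply it one column at a time, and it then does the work of the previous part as well.
\item \emph{Projection-cost preservation} and its consequence for $k$-means. We compare the two relevant partitions directly.
\end{itemize}
The saving is therefore in the tools required as well as in length. For Gaussian projection alone, \citet{tyuc} already avoid the second part, and there our saving is confined to the deterministic steps.

Our argument is also shorter if one grants the two sketching properties imported by \citet{wgm}. In the notation of Appendix~\ref{app:nystrom}, they give $V^TPP^TV\succeq\frac12I$ and $\|TPP^TV\|_F^2\le\frac\epsilon8\|T\|_F^2$. The choice $Y=P^TV(V^TPP^TV)^{-1}$ in \eqref{eq:delta} then shows that $\Delta\le1/2$, so only Lemma~\ref{lem:structural} and Appendix~\ref{app:kmeans} remain.

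\section{Conclusion}\label{sec:conclusion}

The relative-error guarantee for kernel $k$-means with Nystr\"om features follows from Ky Fan's principle and a bound on the mean of one residual. The residual belongs to a flattened matrix whose top part has squared norm $s$ and whose tail has squared norm at most $1/\epsilon$. This accounts for the sketch sizes. Per target dimension, every method pays $1/\epsilon$ for the tail. For the top part, CountSketch pays $s$, independent sampling pays $\log s$, and Gaussian projection pays a constant.

\appendix

\section{Proof of Theorem~\ref{thm:nystrom}}\label{app:nystrom}

Section~\ref{app:structural} reduces the theorem to a bound on one number $\Delta$. Section~\ref{app:sampling} bounds the mean of $\Delta$ under independent sampling, and Section~\ref{app:complete} treats the five sketches.

Define the normalized tail and the flattened square root of $K$ by
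\[
T=\frac{(K-K_s)^{1/2}}{\sqrt{\epsilon\tau_s}},\qquad M=VV^T+T,
\]
with $T=0$ if $\tau_s=0$. In either case $T$ is symmetric, and
\begin{equation}\label{eq:T}
TV=0,\qquad \|T\|_F^2\le1/\epsilon,\qquad K^{1/2}(I-VV^T)=\sqrt{\epsilon\tau_s}\;T .
\end{equation}
In particular, $\|MX\|_F^2=\|V^TX\|_F^2+\|TX\|_F^2$ for every $X$ with $n$ rows. The residual we study is
\begin{equation}\label{eq:delta}
\Delta=\min_{Y\in\RB^{c\times s}}\|M(V-PY)\|_F^2=\|(I-\Pi_{MP})MV\|_F^2 .
\end{equation}

\subsection{Structural Result}\label{app:structural}

The first lemma is deterministic.

\begin{lemma}\label{lem:structural}
For every $P$ we have $N_s\preceq K$. If $\Delta\le1/2$, then $\|K-N_s\|_*\le(1+\epsilon)\tau_s$.
\end{lemma}

\begin{proof}
Let $Q=K^{1/2}PW^\dagger P^TK^{1/2}$, which is the orthogonal projector onto $\range(K^{1/2}P)$, and let $R=(I-Q)K^{1/2}$. Then $RP=0$ and $R^TR=K-N$. Hence $N_s\preceq N\preceq K$.

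Let $\rho=\|RV\|_F$, and let $X=V-PY$ for a minimizer $Y$ in \eqref{eq:delta}. By $RP=0$ and \eqref{eq:T},
\[
RV=RX=RV\,V^TX+\sqrt{\epsilon\tau_s}\,(I-Q)\,TX .
\]
The triangle and Cauchy--Schwarz inequalities give
\[
\rho^2\le\big(\rho\,\|V^TX\|_F+\sqrt{\epsilon\tau_s}\,\|TX\|_F\big)^2\le(\rho^2+\epsilon\tau_s)\,\Delta .
\]
So $\Delta\le1/2$ implies $\rho^2\le\epsilon\tau_s$. Finally, \eqref{eq:fan} applied to $N$ and $VV^T$ gives
\[
\|K-N_s\|_*=\tr K-\tr N_s\le\tr K-\tr(V^TNV)=\tau_s+\rho^2 .\qedhere
\]
\end{proof}

\subsection{Sampling One Column at a Time}\label{app:sampling}

The second lemma allows any orthonormal basis, so that it also applies to the SRHT.

\begin{lemma}\label{lem:sampling}
Let $u_1,\dots,u_n$ be an orthonormal basis of $\RB^n$, and let $p_1,\dots,p_n$ be a probability distribution with $\|V^Tu_i\|_2^2\le Lp_i$ for all $i$. Suppose the columns of $P$ are independent and each equals $u_i$ with probability $p_i$. If $\delta\in(0,1)$ and $c\ge L\big(\frac1{\epsilon\delta}+\ln\frac s\delta\big)$, then $\EB\Delta\le\delta$.
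\end{lemma}

\begin{proof}
Let $\Pi_j$ be the orthogonal projector onto the span of the first $j$ columns of $MP$. Put $F_j=(I-\Pi_j)M$ and $x_j=\EB\|F_jV\|_F^2$, so that $x_0=s$ and $x_c=\EB\Delta$. Since $F_j(I-VV^T)=(I-\Pi_j)T$, we have $\EB\|F_j\|_F^2\le x_j+1/\epsilon$.

If column $j+1$ of $P$ is $u_i$, set $Z=u_iu_i^TV/p_i$. This random matrix is independent of $F_j$. Because $u_i^TV=0$ whenever $p_i=0$, it satisfies
\[
\EB Z=V,\qquad
\EB\|F_jZ\|_F^2=\EB\sum_{i:\,p_i>0}\frac{\|V^Tu_i\|_2^2}{p_i}\,\|F_ju_i\|_2^2\le L\,(x_j+1/\epsilon).
\]
Now $F_{j+1}Z=0$ and $F_{j+1}=(I-\Pi_{j+1})F_j$. Therefore, for every real $\eta$,
\[
x_{j+1}=\EB\|F_{j+1}(V-\eta Z)\|_F^2\le\EB\|F_j(V-\eta Z)\|_F^2
\le(1-2\eta)\,x_j+\eta^2L\,(x_j+1/\epsilon).
\]
The choice $\eta=x_j/(L(x_j+1/\epsilon))$ yields
\begin{equation}\label{eq:recursion}
x_{j+1}\le x_j-\frac{x_j^2}{L\,(x_j+1/\epsilon)} .
\end{equation}

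Suppose that $x_c>\delta$, so that every $x_j$ is positive. The function $\psi(x)=\ln x-\frac1{\epsilon x}$ is increasing and concave on $(0,\infty)$, with $\psi'(x)=(x+1/\epsilon)/x^2$. By \eqref{eq:recursion},
\[
\psi(x_{j+1})-\psi(x_j)\le\psi'(x_j)\,(x_{j+1}-x_j)\le-1/L .
\]
Summing over $j$ gives $c/L\le\psi(s)-\psi(\delta)<\frac1{\epsilon\delta}+\ln\frac s\delta$, a contradiction.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:nystrom}}\label{app:complete}

We show that each sketch size in Table~\ref{tab:sketch} gives $\EB\Delta\le1/40$. For the SRHT this holds conditionally on $D$, outside an event of probability at most $1/20$. Markov's inequality then gives $\Delta\le1/2$ with probability at least $1-\frac1{20}-\frac1{20}=0.9$, and Lemma~\ref{lem:structural} finishes the proof.

\paragraph{Uniform and leverage score sampling.}
Apply Lemma~\ref{lem:sampling} to the standard basis with $\delta=1/40$, taking $L=\mu s$ and $L=s$, respectively.

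\paragraph{SRHT.}
Let $u_i$ be column $i$ of $DH$. Then $\sigma=\sqrt n\,u_i$ is a vector of independent random signs. Let $g\in\RB^s$ be an independent standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$ and $\|Vg\|_2=\|g\|_2$, we get
\[
\EB\exp\big(\|V^T\sigma\|_2^2/4\big)=\EB\exp\big(\sigma^TVg/\sqrt2\big)\le\EB\exp\big(\|g\|_2^2/4\big)=2^{s/2}.
\]
Take $L=2s+4\ln(20n)$. By Markov's inequality and a union bound, $\|V^Tu_i\|_2^2\le L/n$ for all $i$, except with probability at most $n2^{s/2}e^{-L/4}\le1/20$. For each such $D$, Lemma~\ref{lem:sampling} with $p_i=1/n$ and $\delta=1/40$ covers sampling with replacement. To sample without replacement, continue drawing until $c$ distinct columns have appeared. The additional columns cannot increase $\Delta$.

\paragraph{Gaussian projection.}
The matrix $G=V^TP\in\RB^{s\times c}$ is standard Gaussian, and it is independent of $TP$ because $TV=0$. Take $Y=G^\dagger$ in \eqref{eq:delta}. Almost surely $V^T(V-PY)=0$, so
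\[
\EB\Delta\le\EB\|TPG^\dagger\|_F^2=\|T\|_F^2\;\EB\tr\big((GG^T)^{-1}\big)\le\frac{s}{\epsilon\,(c-s-1)}\le\frac1{40}.
\]
Here we used that the $i$-th diagonal entry of $(GG^T)^{-1}$ is the reciprocal of the squared distance from row $i$ of $G$ to the span of the other rows. That squared distance is $\chi^2_{c-s+1}$, so its reciprocal has mean $1/(c-s-1)$.

\paragraph{CountSketch.}
For fixed $a,v\in\RB^n$,
\[
a^T(PP^T-I)\,v=\sum_{i<j}\sigma_i\sigma_j\,\mathbf 1\{h(i)=h(j)\}\,(a_iv_j+a_jv_i).
\]
The summands are centered and uncorrelated, so the second moment is $\frac1c\sum_{i<j}(a_iv_j+a_jv_i)^2\le\frac2c\|a\|_2^2\|v\|_2^2$. Take $Y=P^TV$ in \eqref{eq:delta}, and sum over the rows $a^T$ of $M$ and the columns $v$ of $V$. This gives
\[
\EB\Delta\le\EB\|M(I-PP^T)V\|_F^2\le\frac{2s}c\,\|M\|_F^2\le\frac{2s\,(s+1/\epsilon)}c\le\frac1{40},
\]
which settles the last case.\qed

\section{Proof of Theorem~\ref{thm:kmeans}}\label{app:kmeans}

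Averaging within the clusters of a $k$-partition $\JM$ is an orthogonal projector $\Pi$ on $\RB^n$ of rank at most $k$. For any matrix $A$ with $n$ rows, \eqref{eq:cost} reads
\[
n\,f(\JM;A)=\|(I-\Pi)A\|_F^2=\tr\big((I-\Pi)AA^T\big).
\]
Let $\tilde\Pi$ be the projector of $\tilde\JM$, and let $\Pi^\star$ be that of an optimal partition for $\Phi$. Put $\opt=\tr((I-\Pi^\star)K)$. By \eqref{eq:fan}, $\opt\ge\tau_k\ge\tau_s$.

By Theorem~\ref{thm:nystrom}, the matrix $E=K-BB^T$ is SPSD, and $\tr E\le(1+\epsilon)\tau_s$ with probability at least $0.9$. We work on this event. Let $\Pi'$ be the orthogonal projector onto $\range(\Pi^\star)+\range(B)$. It has rank at most $s+k$, and it satisfies $\Pi^\star\preceq\Pi'$ and $(I-\Pi')B=0$. Hence, by \eqref{eq:fan},
\[
\tr\big((I-\Pi^\star)E\big)\ge\tr\big((I-\Pi')E\big)=\tr\big((I-\Pi')K\big)\ge\tau_{s+k}.
\]
Using in turn that $E$ is SPSD, that the algorithm is $\gamma$-approximate, the last display, and $\gamma\ge1$, we obtain
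\begin{align*}
\tr\big((I-\tilde\Pi)K\big)
&\le\tr\big((I-\tilde\Pi)BB^T\big)+\tr E\\
&\le\gamma\,\tr\big((I-\Pi^\star)BB^T\big)+(1+\epsilon)\tau_s\\
&\le\gamma\,(\opt-\tau_{s+k})+(1+\epsilon)\tau_s\\
&\le(\gamma+\epsilon)\,\opt+(\tau_s-\tau_{s+k}).
\end{align*}
Finally, $\tau_s-\tau_{s+k}$ is the sum of the $k$ smallest of the $s$ numbers $\lambda_{k+1},\dots,\lambda_{k+s}$. It is therefore at most $\frac ks\tau_k\le\frac ks\,\opt$. Dividing by $n$ proves the theorem.\qed

\end{document}
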